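# The First Bifurcation of a Sigmoid Fuzzy Cognitive Map Is PSPACE-Hard to Predict Just Above the Contraction Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sigmoid fuzzy cognitive map has a unique fixed point when its parameter λ is small. For fuzzy-rough cognitive networks, following this point to its first loss of local stability explains much of the dynamics. We examine whether the same analysis is feasible for general weight matrices. Suppose that all weights are −1, 0 or 1 and that all in-degrees and out-degrees are at most d. The contraction principle excludes bifurcations for λ < 4/d. We prove that, for every ε > 0 and all sufficiently large d, it is PSPACE-hard to decide whether the continued fixed point bifurcates before (4+ε)/d or remains uniformly stable for every λ. It is also PSPACE-hard to tell whether the critical eigenvalues are +1, −1 or a complex pair. With a promised stability margin, detecting a bifurcation on a bounded parameter interval is PSPACE-complete. For symmetric weights it takes time polynomial in the input length, the length of the interval and the inverse margin.

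**Keywords:** fuzzy cognitive map; fuzzy-rough cognitive network; stability; bifurcation; computational complexity

## 1. Introduction

Interpretable models are valued because their behaviour is expected to be readable from their structure. Fuzzy cognitive maps (FCMs) [1] are a standard example: neurons stand for concepts, and weights for causal influences. Their conclusions also depend on the parameter λ of the sigmoid, so it is important to know when a change of λ alters them qualitatively.

Most analytical results concern small λ. Boutalis et al. [2] and Knight et al. [3] gave conditions for a unique fixed point, and Wang [4] recently studied spectral certificates for general logit fixed point equations. For fuzzy-rough cognitive networks (FRCNs) [5,6], Harmati [7] went beyond this range. He followed the unique fixed point as λ increases and showed that the type of its first bifurcation depends on the number of decision classes. He proposed the same method for other FCMs, observing that it becomes much harder without a structured weight matrix. For related network models, bifurcations have been sought by exhaustive [8] and heuristic [9] algorithms.

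The closest complexity result is due to Goldberg, Papadimitriou and Savani [10], who proved that finding the fixed point reached by a linear homotopy is PSPACE-complete. Their paths may reverse direction, and no stability is required along them. A first bifurcation, in contrast, is reached along a stable curve without folds. Blondel et al. [11] proved that global stability of saturated linear systems is undecidable. That result concerns trajectories at a fixed parameter value.

The main contributions of this paper are the following.

- First, we show that the method of [7] can be carried out, up to a prescribed stability margin, in polynomial space. For symmetric matrices, a fixed margin and a fixed parameter range, polynomial time suffices (Theorem 1).
- We then show that, for signed networks of sufficiently large bounded degree, the existence and the spectral type of the first bifurcation are PSPACE-hard to determine (Theorem 2). This holds even when the bifurcation must occur within a factor 1+ε of the contraction bound or never occur at all.

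Thus, as the degree grows, the elementary contraction bound is asymptotically the exact point where the problem changes from trivial to PSPACE-hard.

The construction borrows Bennett's reversible simulation [12,13], the idea of moving bits between slowly clocked bistable cells [14], and three-valued reasoning about gates in transition [15]. Here these ideas must work with neurons that barely amplify. Moreover, λ itself must supply the clock, and stability must hold on the whole half-line, including the range where the gates do not yet function.

Section 2 defines the problem, and Section 3 collects the tools. Section 4 gives the algorithm. Section 5 analyzes a network whose fixed point performs a computation, and Section 6 derives the main theorem. Section 7 concludes.

## 2. Sigmoid Fuzzy Cognitive Maps

### 2.1. The Trivial Fixed Point and Its First Bifurcation

An FCM with weight matrix $W\in[-1,1]^{N\times N}$ iterates the mapping

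$$F(x,\lambda)=f(Wx),\qquad f(u)=\frac1{1+e^{-\lambda u}}, \tag{1}$$

where $f$ acts on each coordinate. At a fixed point, the Jacobian is

$$J=\lambda\,\mathrm{diag}\big(x_i(1-x_i)\big)W. \tag{2}$$

For $\lambda=0$, the only fixed point is $(1/2,\dots,1/2)$.

**Definition 1.** The *first bifurcation point* $\lambda^*\in(0,\infty]$ is the supremum of those $\Lambda$ for which there is a continuous curve of fixed points $x(\lambda)$, $0\le\lambda\le\Lambda$, whose Jacobians have spectral radius $\rho(\lambda)<1$. Following [7], we call $x(\lambda)$ the *trivial fixed point*.

By the implicit function theorem, two such curves agree on an open and closed set, so the curve is unique. If $\lambda^*<\infty$, then $\rho(\lambda)\to1$ as $\lambda\uparrow\lambda^*$. Otherwise the curve would accumulate at a fixed point with spectral radius below one, and the same theorem would extend it.

**Definition 2.** Suppose that $\lambda^*<\infty$ and that $x(\lambda)$ converges as $\lambda\uparrow\lambda^*$. The first bifurcation has *type 1, 2* or *3* if the eigenvalues of the limiting Jacobian on the unit circle are exactly a simple $+1$, a simple $-1$, or a simple non-real conjugate pair, respectively.

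These are the spectral signatures of saddle-node, period-doubling and Neimark–Sacker bifurcations. No further nondegeneracy condition is included in the definition.

### 2.2. Preliminary Results

Let $\mathcal W_d$ be the set of square matrices with entries in $\{-1,0,1\}$, zero diagonal, and at most $d$ nonzero entries in each row and column. Since $f'\le\lambda/4$, mapping (1) is a contraction in the $p$-norm when $\lambda\|W\|_p<4$. This is the argument of [2] and [7, Theorem 2]. It gives

$$\lambda^*\ge\frac4{\|W\|_p}\ge\frac4d\qquad(W\in\mathcal W_d,\ p=1,2,\infty). \tag{3}$$

The positive neurons of an FRCN have the symmetric weight matrix $2I-\mathbf 1\mathbf 1^T$. Their critical eigenvalue is $+1$ for two or three classes and $-1$ for at least five, while both occur for four classes [7].

## 3. Mathematical Background

### 3.1. Reversible Computation

The following lemma is a form of known results [12,13,16]. We prove the version that we need.

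**Lemma 1.** *The following problem is PSPACE-hard. We are given $n$ in unary, $c_0\in\{0,1\}^m$, and a bijection $\Theta$ of $\{0,1\}^m$ together with its inverse. Each output bit of either mapping is specified as a function of at most three input bits. Determine the first bit of $\Theta^{2^{n+2}}(c_0)$.*

**Proof.** Let a circuit $\Psi:\{0,1\}^k\to\{0,1\}^k$ describe one step of a polynomial-space machine and fix its halting configurations. The answer is a bit of $\Psi^{2^k}(w)$, where $w$ is the initial configuration.

On $k$-bit registers, let $P_0(X,Y)$ be the instruction $Y\leftarrow Y\oplus\Psi(X)$, and let $P_i(X,Y)$ be the program

$$P_{i-1}(X,Z_i);\quad P_{i-1}(Z_i,Y);\quad P_{i-1}(X,Z_i).$$

If $Z_1,\dots,Z_i$ are initially zero, then by induction $P_i$ adds $\Psi^{2^i}(X)$ to $Y$ and restores the other registers. The program $P_k$ consists of $3^k$ involutions $O_t$, each determined by the ternary digits of $t$. Pad it with identities to length $4^k$, and put $\Theta_0(t,u)=(t+1\bmod4^k,O_tu)$. This bijection and its inverse have polynomial-size circuits, and $4^k$ iterations give the answer.

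Call an operation *elementary* if it adds to one bit a function of at most two other bits. For any circuit $\varphi$, the mapping $(u,v,0)\mapsto(u,v\oplus\varphi(u),0)$ is realized by elementary operations: compute the wires, add the outputs to $v$, and undo the first step. Using this for $\Theta_0$ and $\Theta_0^{-1}$, and then swapping two registers, we realize

$$(u,0,0)\mapsto(u,\Theta_0u,0)\mapsto(0,\Theta_0u,0)\mapsto(\Theta_0u,0,0)$$

as a product $e_s\cdots e_1$ of elementary operations. We may take $s$ to be a power of two. Define

$$\Theta(u_1,\dots,u_s)=(e_su_s,\ e_1u_1,\ \dots,\ e_{s-1}u_{s-1}).$$

Both $\Theta$ and $\Theta^{-1}$ have the required locality, and $\Theta^s$ applies $e_s\cdots e_1$ to the first block. Take $2^{n+2}=s4^k$ and renumber the bits. ∎

### 3.2. Chains of Weak Neurons

A *normalized network* with gain $g\ge0$ iterates

$$y_i\mapsto h\Big(\sum_jv_{ij}y_j+b_i\Big),\qquad h(u)=h_g(u)=\tanh(gu),\qquad\sum_j|v_{ij}|+|b_i|\le1. \tag{4}$$

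A *chain* of length $k$ with input $u$ consists of $k$ neurons. The first receives $u$, and each later one receives its predecessor with weight one. At a fixed point its output is the iterate $h^k(u)$.

For $g>1$, let $\alpha(g)$ be the positive fixed point of $h_g$. It increases with $g$ and attracts every positive number.

**Lemma 2.**

*(a) Let $g_1>1$ and $0<\delta<\alpha(g_1)$. There is an $\ell$ such that*

$$0.95\,h^\ell(1)\le h^k(u)\le h^\ell(1)\qquad(g\ge g_1,\ k\ge\ell,\ \delta\le u\le1).$$

*(b) Let $\delta',K>0$. For all sufficiently large $L$,*

$$g^K\,(h^L)'(u)\,(h^L)'(v)\le\tfrac12\qquad(g\ge1,\ \delta'\le|u|\le1,\ v\in\mathbb R).$$

**Proof.** (a) We have $h^k(\delta)\uparrow\alpha(g)$ and $h^k(1)\downarrow\alpha(g)$. For large $g$, already $h(\delta)\ge0.95$. On the remaining compact interval, Dini's theorem shows that $h^k(\delta)/h^k(1)\to1$ uniformly. Monotonicity gives the claim.

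(b) We use Lazarević's inequality $\cosh t\le(\sinh t/t)^3$ [17]. It holds because the derivative of $\sinh t\,(\cosh t)^{-1/3}$ is $\frac23(\cosh t)^{2/3}+\frac13(\cosh t)^{-4/3}\ge1$. It implies $h'(u)\le g^{-2}(h(u)/u)^3$. Along a chain these bounds telescope:

$$(h^L)'(u)\le g^{-2L}\big(h^L(u)/u\big)^3. \tag{5}$$

Also $(h^L)'(v)\le g^L$. For $L\ge2K$, the product in (b) is therefore at most

$$g^{-L/2}\big(h^L(1)/\delta'\big)^3.$$

Choose $k$ with $h_1^k(1)<\delta'/2$. By continuity, $h_g^k(1)<\delta'/2$ on some interval $[1,g_0]$ with $g_0>1$. There the bound is at most $1/8$ for $L\ge k$. For $g\ge g_0$ it is at most $g_0^{-L/2}/\delta'^3$, which tends to zero. ∎

Thus one chain whose input stays away from zero compensates for another chain of maximal slope, uniformly in the gain.

## 4. General Results on Following the Trivial Fixed Point

**Theorem 1.** *There is an algorithm that, given rational $W\in[-1,1]^{N\times N}$, $\Lambda>0$ and $\tau\in(0,1)$, returns one of the following:*

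*(i) a number $\lambda\le\Lambda$ with $\lambda<\lambda^*$ and $\rho(\lambda)>1-\tau$;*

*(ii) the correct statement that $\lambda^*>\Lambda$, together with $x(\Lambda)$ to accuracy $\tau$.*

*It uses polynomial space. If $W$ is symmetric, its running time is polynomial in the input length, $\Lambda$ and $1/\tau$.*

**Proof.** We use Euclidean norms. Let $B\ge1$, polynomial in $N$ and $\Lambda$, bound the first two derivatives of $F$ on $[-1,2]^N\times[0,\Lambda]$, and write $J=F_x$. We need numbers $M\ge1$ and $\omega>0$ with two properties on this set:

- if $J$ has spectral radius at most $1-\tau/4$, then $\|(I-J)^{-1}\|\le M$;
- the spectral radius changes by at most $\tau/8$ over distance $\omega$.

In general, $M=(1+B)^{N-1}(4/\tau)^N$ works, because the singular values of $I-J$ are at most $1+B$ and have product at least $(\tau/4)^N$. By Elsner's theorem [18], every eigenvalue of a matrix $J'$ is within $(\|J\|+\|J'\|)^{1-1/N}\|J-J'\|^{1/N}$ of an eigenvalue of $J$. Hence $\omega=(\tau/(16B))^N$ works.

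If $W$ is symmetric, write $J=\lambda D^2W$, where $D$ is diagonal with entries $1/(2\cosh(\lambda(Wx)_i/2))$. Then $J$ is similar to the symmetric matrix $S=\lambda DWD$, and

$$(I-J)^{-1}=I+\lambda D(I-S)^{-1}DW. \tag{6}$$

So we may take $M=1+\Lambda N/\tau$. The spectral radius equals $\|S\|$, whose Lipschitz constant is polynomial in $N$ and $\Lambda$. Thus $1/\omega$ can also be taken polynomial in $N$, $\Lambda$ and $1/\tau$.

Put $\beta=\min\{\omega,\tau,1/(4MB)\}$, and divide $[0,\Lambda]$ by points $\lambda_k$ into equal steps of length at most $\beta/(4MB)$. We maintain that $\lambda_k<\lambda^*$, and we keep a rational vector $\tilde x_k$ within $\beta/4$ of $x(\lambda_k)$.

At step $k$, compute the spectral radius of $J(\tilde x_k,\lambda_k)$ to accuracy $\tau/8$, using its characteristic polynomial. This estimates $\rho(\lambda_k)$ within $\tau/4$. If the estimate exceeds $1-3\tau/4$, return (i).

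Otherwise $\rho(\lambda_k)\le1-\tau/2$, so the spectral radius is at most $1-\tau/4$ within distance $\beta$ of $(x(\lambda_k),\lambda_k)$. In this ball, $\|x'\|=\|(I-J)^{-1}F_\lambda\|\le MB$. The curve therefore stays in the ball up to $\lambda_{k+1}$, so that $\lambda_{k+1}<\lambda^*$ and $\|\tilde x_k-x(\lambda_{k+1})\|\le\beta/2$.

One Newton step for $x=F(x,\lambda_{k+1})$ reduces the error to at most $\frac12MB(\beta/2)^2\le\beta/32$. Computing this step to accuracy $\beta/8$ gives $\tilde x_{k+1}$. On reaching $\Lambda$, return (ii).

Every step uses polynomially many bits and polynomial time. There are $O(1+\Lambda MB/\beta)$ steps, which proves both claims. ∎

## 5. Dynamics of a Clocked Network

Fix a rational $\xi\in(0,1/20]$ and an instance of Lemma 1. We construct a normalized network whose fixed point passes through the iterates of $\Theta$ while $g$ increases from $1$ to $1+\xi$. All constants in this section depend only on $\xi$.

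Choose rationals $1<g_1<g_2<g_3<1+\xi$, and put

$$\alpha_1=\alpha(g_1),\qquad\kappa=1/g_3>1/2,\qquad\gamma=(1-\kappa)/2.$$

Choose $g_4\in(g_3,1+\xi)$ so close to $g_3$ that

$$g_4\kappa-1<0.9\,\gamma\alpha_1. \tag{7}$$

For $i=1,2,3$, choose a rational $\theta_i\in(\tanh g_i,\tanh g_{i+1})$. Let $0<\delta\le\alpha_1/20$ be such that each $\theta_i$ is at least $2\delta$ from the endpoints of its interval. Take $\ell$ from Lemma 2(a). Take $L\ge\ell$ from Lemma 2(b), with $K=9\ell$ and

$$\delta'=h_1^\ell\big(h_1^\ell(\delta)/3\big)\le\delta.$$

### 5.1. Gates and Timers

A reference chain with constant input $1$ produces $r=h^\ell(1)$. Its first neuron has value $\tanh g$. The output of every chain of length at least $\ell$ lies in $[-r,r]$.

For $g\ge g_1$ we have $r\ge\alpha_1$. In this range, call a signal $u\in[-r,r]$ *high* if $u>0.9r$ and *low* if $u<-0.9r$. Negation is a change of sign, $\neg u=-u$. The gates are the chains

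$$u\wedge v=h^\ell\Big(\frac{u+v-r}3\Big),\qquad u\vee v=h^\ell\Big(\frac{u+v+r}3\Big). \tag{8}$$

By Lemma 2(a), $u\wedge v$ is high if both inputs are high. It is low if one input is low, whatever the value of the other in $[-r,r]$. The dual rules hold for $\vee$.

We also use three timers,

$$T_i=h^\ell\big((\tanh g-\theta_i)/2\big).$$

The timer $T_i$ is low on $[g_1,g_i]$ and high on $[g_{i+1},\infty)$. Moreover,

$$T_1\le-h_1^\ell(\delta)\qquad(1\le g\le g_1). \tag{9}$$

### 5.2. The Clock

A *stage* transforms two signals $(p,q)$ into $(p',q')$. It first forms $C_i=h^\ell((p-\vartheta_ir)/2)$, where $(\vartheta_1,\dots,\vartheta_4)=(-0.6,-0.2,0.2,0.6)$. Then it computes

$$\begin{aligned}
a_1&=C_1\wedge\neg C_3,&\qquad p'&=(a_1\wedge\neg q)\vee(a_2\wedge q),\\
a_2&=C_2\wedge\neg C_4,& q'&=(a_2\wedge\neg q)\vee(a_1\wedge q).
\end{aligned} \tag{10}$$

Apply $n+1$ successive stages to $(T_2,-r)$. For the final pair $(p,q)$, put

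$$E^0=-q,\qquad E^1=p,\qquad E^2=q,\qquad E^3=-p,$$

with superscripts taken modulo four.

**Lemma 3.** *The half-line $[g_1,\infty)$ can be divided into finitely many consecutive closed intervals with integer labels, such that:*

- *$E^j$ is high on every interval with label $j$;*
- *neighbouring labels differ by at most one;*
- *the first interval contains $[g_1,g_2]$ and has label $0$;*
- *the last interval contains $[g_3,\infty)$ and has label $2^{n+2}$.*

**Proof.** Divide all signals by $r$. In $[-1,1]^2$, let $R_0,R_1,R_2,R_3$ be the strips $q<-0.9$, $p>0.9$, $q>0.9$ and $p<-0.9$. Their union $R$ is an annulus. Call the convex set $R_0\cap R_3$ the *corner*.

A stage defines a mapping $\Sigma_g$ that depends continuously on $g$. The signal $C_i$ is high for $p\ge\vartheta_i+0.1$ and low for $p\le\vartheta_i-0.1$. The gate rules give the following table.

| Range of $p$ | Known signal | Image if $q$ is low | Image if $q$ is high |
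|---|---|---|---|
| $[-1,-0.3]$ | $a_2$ low | $R_0$ | $R_3$ |
| $[-0.5,0.1]$ | $a_1$ high | $R_1$ | $R_2$ |
| $[-0.1,0.5]$ | $a_2$ high | $R_2$ | $R_1$ |
| $[0.3,1]$ | $a_1$ low | $R_3$ | $R_0$ |

If $|p|\ge0.7$, then $a_1$ and $a_2$ are low, and the image lies in the corner for every $q$. Hence $\Sigma_g$ maps $R$ into $R$ and the corner into itself.

Traverse the boundary of the square counterclockwise. The image of each horizontal side makes one positive turn, and the vertical sides are mapped into the corner. Thus $\Sigma_g$ has degree two.

A path in $R$ with endpoints in the corner has a winding number, obtained by closing it within the corner. If $w(g)$, $g_2\le g\le g_3$, is such a path, then $\Sigma_g(w(g))$ is homotopic to $\Sigma_{g_2}(w(g))$ through such paths. Its winding number is therefore twice that of $w$.

The input of the first stage crosses the bottom side from a low to a high value of $p$. By the same homotopy, its output has winding number one. The final pair thus has winding number $2^n$ on $[g_2,g_3]$. It lies in the corner on $[g_1,g_2]$ and on $[g_3,\infty)$.

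The strips are relatively open. By compactness, we can divide the half-line into finitely many intervals, each mapped into one strip $R_\nu$, using $R_0$ for the required first and last intervals. Let $\phi(g)$ be a continuous polar angle of the final pair, with $\phi(g_1)\in(-\pi,0)$. Label an interval by the unique $j\equiv\nu\pmod4$ for which $|\phi-(j-1)\pi/2|<\pi/2$ on it. Neighbouring labels differ by less than two, the first is $0$, and the last is $4\cdot2^n$. ∎

The lemma does not require the clock to move forward all the time. Backward steps are harmless because $\Theta$ is invertible.

### 5.3. The Memory

For $j\in\mathbb Z$, let $c_j=\Theta^j(c_0)$. Write $\hat c\in\{0,1\}^{2m}$ for $c$ followed by its complement.

Every output bit of $\Theta^{\pm1}$, and its complement, is a disjunction of at most eight conjunctions of at most three literals. We therefore have circuits $\Phi^\pm$ of depth at most five, made of binary $\wedge$ and $\vee$ gates, with

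$$\Phi^\pm(\hat c_j)=\hat c_{j\pm1},\qquad\Phi^\pm(0)=0.$$

Implement them by (8). Say that a vector of signals *lies below* a Boolean vector $w$ if it is low wherever $w$ is $0$. It *represents* $w$ if, in addition, it is high wherever $w$ is $1$. By induction over the gates, if the input lies below $w$, then the output lies below $\Phi^\pm(w)$. The same holds for representation.

The memory consists of four registers $A^0,\dots,A^3$ of $2m$ neurons each. Mark the positions of $A^0$ at which $\hat c_0$ is $1$. Coordinate-wise, define

$$\begin{aligned}
U^\nu&=A^\nu\vee\Phi^+(A^{\nu-1})\vee\Phi^-(A^{\nu+1}),\\
X^\nu&=E^\nu\wedge h^L(U^\nu),\\
Y^\nu&=\begin{cases}X^\nu\vee\neg T_1&\text{at marked positions},\\X^\nu\wedge T_1&\text{at all other positions}.\end{cases}
\end{aligned} \tag{11}$$

Each memory neuron is the last neuron of a chain of length $L$, whose input is the corresponding coordinate of $Y$. Finally, add the two gates

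$$s^+=A^0_1\wedge T_3,\qquad s^-=(\neg A^0_1)\wedge T_3.$$

We call the network built so far the *core*. It has $O(m+n)$ neurons and no self-loops.

**Lemma 4.** *The core has a continuous curve of fixed points for $0\le g<\infty$. Along it, the entrywise absolute value $|J|$ of the Jacobian has spectral radius at most $2^{-1/(9\ell+2L)}$. For $g\ge g_3$, the register $A^0$ represents $\hat c_{2^{n+2}}$.*

**Proof.** Every cycle passes through the memory. Given $A\in[-r,r]^{8m}$, evaluate the other neurons in topological order and put $G_g(A)=h^L(Y)$. This maps the cube into itself, and its fixed points give fixed points of the core.

Give the edge $j\to i$ the weight $|v_{ij}|h'(u_i)$, where $u_i$ is the input of neuron $i$. Consider paths that start and end in the memory and do not visit it in between. For each endpoint, sum the products of the edge weights over these paths, and let $\Gamma(A)$ be the largest sum. The chain rule gives $\|DG_g(A)\|_\infty\le\Gamma(A)$.

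The weights entering any neuron sum to at most $g$. Each path passes through at most nine gates and through the two long chains of its endpoint. The gates $X$ and $Y$ each contribute a factor $1/3$. Hence $\Gamma\le1/9$ for $g\le1$, and

$$\Gamma(A)\le\max_{\nu,k}\ g^{9\ell}\,(h^L)'(U^\nu_k)\,(h^L)'(Y^\nu_k)\qquad(g\ge1).$$

By Lemma 2(b), we have $\Gamma(A)\le1/2$ whenever

$$\max\{|U^\nu_k|,|Y^\nu_k|\}\ge\delta'\qquad\text{for all }\nu,k. \tag{12}$$

*The range $g\le g_1$.* Let $1\le g\le g_1$. Equations (8) and (9), together with $|X^\nu_k|\le r$, show that $Y^\nu_k\ge\delta'$ at marked positions and $Y^\nu_k\le-\delta'$ elsewhere. Thus, for every $g\le g_1$, the mapping $G_g$ is a contraction of the whole cube and has a unique fixed point.

*The range $g\ge g_1$.* Say that $A$ has *pattern $j$* if $A^j$ represents $\hat c_j$, the registers $A^{j\pm1}$ lie below $\hat c_{j\pm1}$, and all coordinates of $A^{j+2}$ are low. Let $Q_j$ be the compact box in which these conditions hold with absolute values at least $0.95r$.

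Let $g$ lie in an interval with label $j$, and let $A\in Q_j$. Then $U^\nu$ represents $\hat c_\nu$ for $\nu=j-1,j,j+1$:

- for $\nu=j$, the first term of $U^\nu$ represents $\hat c_j$, and the other two lie below it;
- for $\nu=j+1$, the first term lies below $\hat c_{j+1}$, the second represents it, and the third is low;
- the case $\nu=j-1$ is symmetric.

Since $E^j$ is high and $E^{j+2}=-E^j$ is low, $X$ has pattern $j$. If $g\ge g_2$, then $T_1$ is high, so $Y$ also has pattern $j$. If $g<g_2$, then $j=0$. Pattern $0$ requires high values only at marked positions and low values only at unmarked ones, so $Y$ has this pattern regardless of $T_1$.

Lemma 2(a) now gives $G_g(Q_j)\subseteq Q_j$. Condition (12) holds through $U^\nu$ for $\nu=j-1,j,j+1$, and through $Y^\nu$ for $\nu=j+2$. Hence $G_g$ is a contraction of $Q_j$.

*Joining the pieces.* On each interval the selected fixed point is bounded and has a closed graph, so it is continuous. At $g_1$, the fixed point in $Q_0$ is the unique one in the cube. At a common endpoint of intervals labelled $j$ and $j+1$, both boxes are invariant. They share the point that takes only the values $\pm r$, represents $\hat c_j$ and $\hat c_{j+1}$ in registers $j$ and $j+1$, and is low elsewhere. Its orbit converges to both fixed points, so they coincide. The last label gives the assertion about $A^0$.

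*The spectral radius.* Let $|J|v=\varrho v$, where $v\ge0$ is a Perron vector and $\varrho>0$. Substitute this equation backwards along paths until the memory is reached. Neurons without incoming edges contribute zero, so $v$ cannot vanish on the whole memory. The paths between memory neurons have length at most $9\ell+2L$. At a memory neuron with largest $v_i$, we obtain

$$1\le\tfrac12\max\{1,\varrho^{-(9\ell+2L)}\},$$

which is the claimed bound. ∎

### 5.4. Triggering a Bifurcation

Put $z_0=\tanh(0.9\gamma\alpha_1)$ and

$$\chi=\max\Big\{\frac{g_1}{g_3},\ \sup_{z_0\le t<1}\frac{(1-t^2)\operatorname{artanh}t}{t}\Big\}.$$

The function under the supremum is continuous, is less than one, and tends to zero as $t\to1$. Hence $\chi<1$. Choose a rational $\eta\in(0,\gamma/2]$ such that $\chi'=\chi(1+2\eta/\kappa)<1$.

A *$k$-ring*, for $k=1,2,3$, consists of neurons indexed modulo $k$, with the update

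$$z_i\mapsto h\big((\kappa+\eta)z_{i-1}-\eta z_i+\gamma s\big), \tag{13}$$

where $s$ is $s^+$ or $s^-$. It satisfies the normalization (4) and sends no edges to the core. Because of $T_3$, its input is low on $[g_1,g_3]$.

**Lemma 5.** *If $s$ is low for all $g\ge g_1$, the ring has a continuous curve of fixed points on $[0,\infty)$ with spectral radius at most $\chi'$. If $s$ is high at $g_4$, its first bifurcation occurs at some $g^*\in(g_3,g_4]$ and has type $k$.*

**Proof.** Fixed points with equal coordinates $z$ satisfy

$$\operatorname{artanh}z-g\kappa z=g\gamma s. \tag{14}$$

The eigenvalues there are $g(1-z^2)\big((\kappa+\eta)\zeta-\eta\big)$, where $\zeta^k=1$. The largest modulus $\kappa_k$ of the last factor lies in $[\kappa,\kappa+2\eta]$. It is attained only at a positive value for $k=1$, only at a negative value for $k=2$, and only at a non-real pair for $k=3$.

For $g\le g_1$, Equation (14) has a unique solution, and $g\kappa(1-z^2)\le\chi$.

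Now let $g\ge g_1$, with $s$ low. The left side of (14) is concave on $(-1,0]$, vanishes at $0$, and tends to $-\infty$ at $-1$. Thus there is exactly one negative solution. It satisfies $|z|\ge z_0$ and $g\kappa|z|<\operatorname{artanh}|z|$, so again $g\kappa(1-z^2)\le\chi$. These simple solutions form a continuous curve, which proves the first claim.

For the second claim, continue this curve up to the supremum $g^*$ of the range in which $g\kappa_k(1-z^2)<1$. We have shown that $g^*>g_3$. On $[g_3,g^*)$ we have $g\kappa_k\ge1$, so $z$ cannot vanish and remains negative.

At $g_4$, the left side of (14) is at most $g_4\kappa-1$ for negative $z$, while the right side exceeds $0.9\gamma\alpha_1$. By (7) there is no negative solution, so $g^*\le g_4$.

As in Section 2.1, $g\kappa_k(1-z^2)\to1$ when $g\uparrow g^*$. Therefore $z\to-\sqrt{1-1/(g^*\kappa_k)}$, and the limiting eigenvalues give type $k$. ∎

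## 6. Relation to the Contraction Bound

We now pass from normalized networks to FCMs with weights $-1,0,1$ and without biases or self-loops.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $d_0$ and a rational $\tau>0$ such that the following holds for each fixed $d\ge d_0$. Consider four possible outcomes for $W\in\mathcal W_d$:*

- *Outcome 0: $\lambda^*=\infty$, and $\rho(\lambda)\le1-\tau$ for all $\lambda\ge0$.*
- *Outcome $k$, for $k=1,2,3$: $\lambda^*<(4+\varepsilon)/d$, and the first bifurcation has type $k$.*

*(a) For any two different outcomes, it is PSPACE-hard to decide which one holds, given that one of them does.*

*(b) Given Outcome 0, it is PSPACE-hard to distinguish between $x_1(\lambda)\ge\frac12+2\tau$ for all $\lambda\ge(4+\varepsilon)/d$ and $x_1(\lambda)\le\frac12-2\tau$ for all such $\lambda$.*

**Proof.** Take a rational $0<\xi\le\varepsilon/20$, and build the core for an instance of Lemma 1. To distinguish Outcomes $k^+$ and $k^-$, attach a $k^+$-ring to $s^+$ and a $k^-$-ring to $s^-$, omitting a ring whose index is zero. For (b), omit both.

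If the answer bit is $1$, Lemma 4 shows that $s^+$ is high at $g_4$, while $s^-$ is low for all $g\ge g_1$. If it is $0$, their roles are exchanged. The Jacobian is block triangular, so Lemmas 4 and 5 give the desired behaviour of the normalized network $(V,b)$. It remains to convert this network.

*Step 1: unit weights and bounded degrees.* All coefficients are multiples of $1/H_0$ for an integer $H_0$ depending only on $\xi$. Let $H$ be the largest multiple of $H_0$ with $2(1+\xi)H+4\le d$. For sufficiently large $d$,

$$d\le2(1+2\xi)H. \tag{15}$$

Let $\mu=\sum_{t\ge0}(1+\xi)^{-t}(|V|^T)^t\mathbf 1$, which can be computed by solving a rational linear system. If the network has $N_0$ neurons, then

$$\mu_j\ge1,\qquad\sum_i|v_{ij}|\mu_i\le(1+\xi)\mu_j,\qquad\sum_j\mu_j\le\frac{1+\xi}{\xi}N_0.$$

Replace each core neuron $j$ by $t_j=\lceil2H\mu_j\rceil$ copies, and each ring neuron by $t_j=H$ copies. Each copy of $i$ receives an edge of sign $\operatorname{sgn}v_{ij}$ from $H|v_{ij}|$ distinct copies of $j$.

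For a core neuron $j$, assign these edges to its copies in cyclic order. Since $t_i\le(2H+1)\mu_i$, every copy has out-degree at most

$$\Big\lceil\frac H{t_j}\sum_it_i|v_{ij}|\Big\rceil\le(1+\xi)H+2.$$

Within a ring, copy $a$ of $i$ receives edges from copies $a+1,\dots,a+H|v_{ij}|$ of $j$, modulo $H$. These out-degrees are at most $H$. There are no self-loops, since the ring weights have modulus less than one.

Denote the resulting signed matrix by $\tilde V$. With weights $\tilde V/H$ and the original biases, giving every copy its original value lifts our curve of fixed points.

*Step 2: the additional eigenvalues.* On the core, the powers of the lifted $|J|$ have the same row sums as the powers of the original $|J|$. Thus the bound of Lemma 4 is preserved.

On a ring, apply the discrete Fourier transform to the copy index. The trivial character gives the original block. For any other character, a weight $v$ becomes a sum of $H|v|$ consecutive powers of a nontrivial $H$-th root of unity, multiplied by $\pm1/H$. Its modulus is at most $\min\{|v|,1-|v|\}$. The absolute row sums are therefore at most $1-\kappa<\kappa$. Consequently, the additional eigenvalues have modulus at most $(1-\kappa)/\kappa$ times the spectral radius of the ring. They affect neither $g^*$ nor the type.

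*Step 3: the logistic function.* Replace each copy $i$ by two concepts $i^+,i^-$, and connect these concepts by the matrix

$$\tilde V\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

For each copy $i$, add $2H|b_i|$ new concepts without incoming edges. Each has value $1/2$ and acts on $i^\pm$ with weight $\pm\operatorname{sgn}b_i$.

The resulting matrix $W$ has in-degrees at most $2H$ and out-degrees at most $2(1+\xi)H+4$. Hence $W\in\mathcal W_d$, and it is constructed in polynomial time.

If $x_{i^\pm}=(1\pm y_i)/2$ on the lifted curve, then the input of $i^\pm$ is $\pm H(Vy+b)_i$. Since $f(u)=(1+\tanh(\lambda u/2))/2$, this is a fixed point of (1) for $g=\lambda H/2$. The $2\times2$ matrix above has eigenvalues $0$ and $2$. By (2), the nonzero eigenvalues of the Jacobian, with multiplicities, are thus those of the network in Step 1. By uniqueness, our curve is the trivial fixed point.

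If a ring is triggered, (15) gives

$$\lambda^*=\frac{2g^*}H<\frac{4(1+\xi)(1+2\xi)}d\le\frac{4+\varepsilon}d.$$

Otherwise, Outcome 0 holds for any positive rational

$$\tau\le\min\big\{1-2^{-1/(9\ell+2L)},\ 1-\chi',\ \alpha_1/5\big\}.$$

This proves (a). For (b), let the first concept be $i^+$ for a copy $i$ of $A^0_1$. If $\lambda\ge(4+\varepsilon)/d$, then $g\ge1+\xi>g_3$. By Lemma 4, $x_1-\frac12$ has modulus at least $0.45\alpha_1\ge2\tau$, and its sign gives the answer bit. ∎

Combining (3) with Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Fix $\varepsilon,d,\tau$ as in Theorem 2 and a rational $\Lambda>0$. Given $W\in\mathcal W_d$, we must decide whether $\lambda^*\le\Lambda$, under the promise that otherwise $\rho\le1-\tau$ on $[0,\Lambda]$. This problem is trivial for $\Lambda<4/d$ and PSPACE-complete for $\Lambda\ge(4+\varepsilon)/d$. Its restriction to symmetric matrices is solvable in polynomial time.*

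In particular, it is PSPACE-complete at the customary value $\Lambda=5$. Theorem 2 also limits what better sufficient conditions can achieve.

**Corollary 2.** *Fix $\varepsilon$ and $d\ge d_0$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound system of polynomial-size certificates, checkable in polynomial time, proves $\lambda^*\ge(4+\varepsilon)/d$ for every $W\in\mathcal W_d$ with Outcome 0.*

**Proof.** Guessing a certificate would distinguish Outcome 0 from Outcome 1 in nondeterministic polynomial time. ∎

## 7. Conclusions and Future Work

The bifurcation analysis of FRCNs in [7] extends efficiently to all symmetric weight matrices, for a fixed parameter range and stability margin. Unless P = PSPACE, it has no efficient extension to general FCMs. The obstruction appears with the simplest causal weights and, for large bounded degrees, arbitrarily close to the contraction bound. It persists when all eigenvalues stay a fixed distance inside the unit circle. Symmetry helps because Equation (6) turns such a margin into a polynomial bound on the speed of the fixed point.

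These are worst-case results about the local stability of the trivial fixed point. The networks constructed here may have other attractors, and we make no claim about the complexity of global stability. We also did not optimize $d_0$. It would be useful to determine the smallest degree at which PSPACE-hardness occurs, and to find asymmetric classes of weight matrices, common in applications, that satisfy a bound like the one derived from (6).
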